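# Acquiring Disjunctive Knowledge from One Example per Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Membership queries alone cannot identify a decision tree efficiently. Hoffmann and Thakar therefore let the expert disclose the branching structure through meta queries. We show that one arbitrary example from each leaf can take the place of this information. More generally, consider a classification given by $s$ disjoint rules over $n$ attributes with $j$ ordered values each. From one example per rule it can be identified exactly, with $O(ns^4\log j)$ membership queries and no queries of another type. The algorithm is deterministic and runs in time $s^{O(\sqrt{\log s})}\,\mathrm{poly}(n,\log j)$. The time is polynomial if the rules have logarithmic length. For bounded $j$, polynomial time is also possible for rules of any length, given about $s^\varepsilon\log n$ random examples per rule. In particular, the function computed by a decision tree can be recovered from its training objects and queries for class labels.

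## 1 Introduction

An expert can usually classify a given case, and can usually recall a case for each rule in use. Stating the rules, or finding a counterexample to a proposed rule base, is much harder. One would therefore like to acquire knowledge from examples and membership queries only. For a single conjunction of intervals, one positive example and binary search suffice. For a disjunction, binary search may pass unnoticed from one rule into another. Hoffmann and Thakar [11] introduced *meta queries* for this reason. Their expert supplies the branching structure of a rule tree, together with a positive example for each terminal node. We ask whether examples would have been enough, and prove that they are.

Let the target be constant on each of $s$ boxes which partition $\{1,\dots,j\}^n$, such as the leaves of a decision tree. The learner receives $m$ objects, among them at least one from each box. An adversary may choose these objects. The learner is not told which box an object belongs to, and many boxes may carry the same class. We identify the target exactly with $O(nms^2(m+s\log j))$ membership queries, within the times in the first three rows of Table 1. A second version of the algorithm gives the last two rows. With two classes, positive examples alone suffice for decision trees if a polynomial dependence on $j$ is allowed.

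| Examples per rule | Conditions per rule | Running time |
|---|---|---|
| one, arbitrary | any number | $s^{O(\sqrt{\log s})}\cdot\mathrm{poly}$ |
| one, arbitrary | $(\log s)^{O(1)}$ | $s^{O(\log\log s)}\cdot\mathrm{poly}$ |
| one, arbitrary | $O(\log s)$ | $\mathrm{poly}$ |
| $O(\log s\log n)$, random, $j$ fixed | any number | $m^{O(\log\log s)}\cdot\mathrm{poly}$ |
| $O(s^\varepsilon\log s\log n)$, random, $j$ fixed | any number | $\mathrm{poly}$ |

Table 1: Time for exact identification. Here poly is a polynomial in $n,m,s,\log j$, and $\varepsilon>0$ is any constant.

Without examples, a nearly exhaustive search is necessary even for a single box [2]. Decision trees and disjoint boxes become learnable when equivalence queries are added [3, 7]. Membership queries alone suffice for Boolean trees of logarithmic depth [14]. Other methods need answers which identify the leaf [5, 15], or counterfactual explanations [12]. The model closest to ours is that of Angluin [1], who identified finite automata from membership queries and a sample exercising every live transition.

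The closest results on trees are those of Bshouty and Wilson [8]. They use the queries of [10], which ask whether a Boolean function is constant on a subcube. They show that polynomially many such queries suffice when computation is unrestricted, and they give a quasi-polynomial time algorithm based on the rank of the tree, which may be as large as $\log s$. Given one example per leaf, such a query can be answered by projecting the examples onto the subcube. This yields the best bounds for our problem that we can derive from earlier work. Our algorithm combines polynomially many queries with the smaller running times above. The degree of its dependence on $n$ is fixed, and it covers numerical attributes and partitions which do not come from trees.

If rules may overlap, the task includes the identification of monotone Boolean functions, and hence monotone dualization [4]. An exponent of a shape similar to ours was recently obtained for that problem [16], as was a subexponential reduction from 3SAT [13]. We do not use these results, and our targets need not be monotone.

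Section 2 shows how a hypothesis can be verified with examples and membership queries. Section 3 builds a learning system from this test and applies it to decision trees. Section 4 concludes.

## 2 Theoretical Foundations

The set of objects is $X=\{1,\dots,j\}^n$ with $j\ge2$. A **membership query** presents an object and returns its class. In this section the learner holds a hypothesis $h$ and has to decide whether it equals the unknown classification $g$. The two may differ on a single object.

In section 2.1 we bring $h$ into a short form. In section 2.2 we show that a wrong hypothesis has an error within $O(\log s)$ attributes of one of polynomially many known objects. Section 2.3 finds such errors using one example per rule (Theorem 1). Section 2.4 finds them faster when more examples are available (Theorem 2).

### 2.1 Preliminaries

A **box** is a product $I_1\times\dots\times I_n$ of nonempty intervals. Its **conditions** are the bounds $x_i\ge a$ with $a>1$ and $x_i\le b$ with $b<j$ which define it. We write $1_B$ for the indicator function of $B$, and $[p,x]$ for the smallest box containing $p$ and $x$. The **projection** $\pi_B(p)$ is obtained by replacing each $p_i$ by the nearest value in the $i$-th interval of $B$.

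**Definition 1** A **rule base** for a function $g$ on $X$ is a partition of $X$ into boxes, called **rules**, on each of which $g$ is constant. We call $g$ an **$(s,d)$-function** if its values lie in $\{0,\dots,s-1\}$ and it has a rule base of at most $s$ rules with at most $d$ conditions each. A **sample** for $g$ is a set $S\subseteq X$ meeting every rule of such a rule base.

**Example:** A decision tree of depth $d$ with $s$ leaves and tests of the form $x_i\le a$ computes an $(s,d)$-function, once its classes are numbered. Any set of objects reaching all leaves is a sample. Every class occurs in a sample, so the learner can do the numbering itself.

Throughout, $m=|S|$ and $s\ge4$, and logarithms have base 2. We put
$$N=s^8,\qquad k=\lfloor\log N\rfloor .$$
A **list** for a function $h$ is an expression $h=\sum_l w_l1_{T_l}$ with boxes $T_l$ and rational weights $w_l$. It is **short** if it has at most $N$ boxes and $X$ is one of them, possibly with weight 0. By poly we mean a fixed polynomial in $n,m,s,\log j$ and the length of any input list.

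The first Lemma supplies the operations on lists that we need. For Boolean attributes, the expansion in its proof is a pseudo-Kronecker expansion in the sense of switching theory [9].

**Lemma 1** *Given a list for $h$, the following can be done in time* poly.

*(a) Decide whether $h$ vanishes on a given box and, if it does not, find an object of the box at which $h\ne0$.*

*(b) Compute a short list for $h$ or report failure. If $h$ is an $(s,d)$-function, there is no failure, and the new weights are integers of absolute value below $s^2$.*

**Proof:** Extend functions by zero outside $X$. For $b\in\{0,\dots,j\}$ define a function of the last $n-1$ attributes by
$$D_bh(y)=h(b+1,y)-h(b,y).$$
Then
$$h(a,\cdot)=\sum_{b<a}D_bh,\qquad \sum_{b=0}^{j}D_bh=0. \tag{1}$$
Put $V(h)=h^2$ if there are no attributes, and $V(h)=\frac12\sum_bV(D_bh)$ otherwise. By (1), $V$ is a positive definite quadratic form, so $\sqrt V$ is a norm.

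To the interval $\{a+1,\dots,b\}$ assign the vector $(e_a-e_b)/\sqrt2$, where $e_0,\dots,e_j$ are orthonormal. In the inner product belonging to $V$, the product of two boxes is the product over the attributes of the inner products of these vectors. Hence $V(1_B)=1$ for every box, and $V(h)$ can be computed from a list in time poly.

(a) Intersect all listed boxes with the given box and test whether $V=0$. If $V>0$, fix the attributes one after another so that the remaining function stays nonzero. The ends of the listed intervals divide the range of an attribute into polynomially many pieces, and one value from each piece has to be tried.

(b) Choose $c$ for which $V(D_ch)$ is greatest. By (1),
$$h(a,y)=\sum_{b<c}1_{\{b+1,\dots,c\}}(a)\,D_bh(y)-\sum_{b>c}1_{\{c+1,\dots,b\}}(a)\,D_bh(y). \tag{2}$$
Writing $V=V(h)$ and $V_b=V(D_bh)$, we have
$$\sum_{b\ne c}V_b^2\le V_c\sum_{b\neq c}V_b=V_c(2V-V_c)\le V^2. \tag{3}$$
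Discard the zero summands of (2), and expand the others in the same way along the next attribute. After $i$ levels,
$$h=\sum_\nu 1_{B_\nu}(x_1,\dots,x_i)\,h_\nu(x_{i+1},\dots,x_n),$$
where each $h_\nu$ is nonzero and has a list with no more boxes than the input. Only those $b$ which lie at the boundary of a listed interval need to be examined. Report failure as soon as a level has $N$ summands. Otherwise level $n$, together with $0\cdot1_X$, is a short list. The time is poly.

A nonzero integer-valued function has $V\ge1$. This follows by induction on the number of attributes, since by (1) at least two of its functions $D_b$ are nonzero. Now let $h$ be an $(s,d)$-function. The triangle inequality gives $\sqrt{V(h)}<s^2$. All $h_\nu$ are integer-valued, and (3) gives $\sum_\nu V(h_\nu)^2\le V(h)^2<s^8$ at every level. So each level has fewer than $N$ summands, and each final weight $w$ is an integer with $w^4<s^8$. $\square$

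### 2.2 Locating an error

As in the monotone theory of Bshouty [7], we order the objects by their distance from an example. Fix an object $p$. The attributes $i$ with $x_i\ne p_i$ are the **deviations** of $x$ from $p$. For a set $U$ of deviations, $x^U$ is obtained from $x$ by moving each attribute in $U$ one step towards $p$. We write $x^i$ for $x^{\{i\}}$.

**Definition 2** An object $x$ is **$p$-critical** for $h$ if $h(x^i)\ne h(x)$ for every deviation $i$. It is a **first change** of $h$ from $p$ if $h(x)\ne h(p)$, while $h$ equals $h(p)$ on the rest of $[p,x]$.

Every first change from $p$ is $p$-critical, and so is $p$ itself.

**Lemma 2** *Let $h$ be constant on a box $B$ containing $x$. If $x_i=p_i$, or if $i$ is a deviation with $h(x^i)\ne h(x)$, then $x_i=\pi_B(p)_i$. In particular, an $(s,d)$-function has at most $s$ objects which are $p$-critical.*

**Proof:** In the first case $p_i$ lies in the $i$-th interval of $B$. In the second case $x^i\notin B$, so $x_i$ is the value of that interval nearest to $p_i$. Thus a $p$-critical object is the projection of $p$ onto its own rule. $\square$

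The boxes of a list for $h$ may overlap and cancel, and they need not resemble the rules of $g$. Nevertheless one of them leads close to an error.

**Lemma 3** *Let $h$ be given by a short list, let $L$ be a box on which $h$ is not constant, and let $p\in L$. Then $L$ contains a first change $x$ of $h$ from $p$. Moreover, for some listed box $T$, the object $q=\pi_T(p)$ lies in $[p,x]$ and differs from $x$ in at most $k$ attributes.*

**Proof:** Choose $x\in L$ with $h(x)\ne h(p)$ and with $\sum_i|x_i-p_i|$ least. Since $[p,x]\subseteq L$, it is a first change. Let $J$ be its set of deviations. For $R\subseteq J$ put
$$\Lambda_R(\varphi)=\sum_{U\subseteq R}(-1)^{|U|}\varphi(x^U).$$
The function $\varphi=h-h(p)$ is a linear combination of the listed boxes, because $X$ is among them. It vanishes at $x^U$ for $U\neq\emptyset$. Hence $\Lambda_R(\varphi)=\varphi(x)\ne0$ for every $R$. Consequently some listed box $T=I_1\times\dots\times I_n$ satisfies $\Lambda_R(1_T)\ne0$ for at least $2^{|J|}/N$ of the sets $R$.

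For $i\in J$ let $x_i'$ be the neighbour of $x_i$ towards $p_i$. Then
$$\Lambda_R(1_T)=\prod_{i\notin R}1_{I_i}(x_i)\prod_{i\in R}\bigl(1_{I_i}(x_i)-1_{I_i}(x_i')\bigr).$$
This is nonzero for some $R$, so every attribute is of one of three kinds.

- $i\notin J$ and $x_i\in I_i$. Then $q_i=p_i=x_i$.
- $i\in J$, $x_i\in I_i$ and $x_i'\notin I_i$. Then $q_i=x_i$. The factor for $i$ is nonzero whether or not $i\in R$.
- $i\in J$ and $x_i'\in I_i$. Then $q_i$ lies between $p_i$ and $x_i'$. The factor for $i$ is nonzero for exactly one of the choices $i\in R$ and $i\notin R$.

Thus $q\in[p,x]$. If $e$ attributes are of the third kind, exactly $2^{|J|-e}$ sets $R$ give a nonzero value. Therefore $2^e\le N$, and $e\le k$. $\square$

**Note:** A short list alone does not limit the number of first changes. Take Boolean attributes, disjoint groups $G_1,\dots,G_k$ of them, and let $C_a$ be the box in which the attributes of $G_a$ agree with $p$. The function $\prod_a(1-1_{C_a})$ has a list of $2^k$ boxes, all containing $p$. It has $\prod_a|G_a|$ first changes, each with $k$ deviations. The next section therefore uses the bound on the number of rules a second time.

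### 2.3 The upper-bound

Trying all sets of $k$ attributes would take time $n^{O(\log s)}$. We avoid this by determining about $\sqrt k$ deviations at a time. There are at most $s$ possibilities for each such group, and they can be recognized without knowing the remaining deviations. The test for a group is analogous to the subimplicant criterion of Boros, Gurvich and Hammer [6].

Put $\beta=\sum_{i\le k}\binom di$ and
$$\tau=\min\bigl\{s^{C\sqrt{\log s}},\ \beta\bigr\},$$
where $C$ is a sufficiently large absolute constant. Since $\beta\le\binom{d+k}{k}\le(e(1+d/k))^k$, we have
$$\beta\le\min\bigl\{2^d,\ s^{O(\log(2+d/\log s))}\bigr\}. \tag{4}$$

**Lemma 4** *Given a short list for $h$ and an object $q$, one can in time $\tau\cdot\mathrm{poly}$ either report correctly that $h$ is not an $(s,d)$-function, or output a set containing every first change of $h$ from $q$ with at most $k$ deviations.*

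**Proof:** All deviations and steps refer to $q$. We give one method for each term in the definition of $\tau$, and use the one with the smaller bound. Both build objects attribute by attribute.

Call a value of attribute $a$ *eligible* if it is $q_a$, or if the $a$-th interval of some listed box contains exactly one of this value and its neighbour towards $q_a$. There are at most $2N+1$ eligible values. If $a$ is a deviation of $z$ and $z_a$ is not eligible, then $h(z^a)=h(z)$. Hence only eligible values need to be tried below.

*First method.* Let $c=\lceil\sqrt k\,\rceil$, and fix values $u$ for the first $i<n$ attributes. Call $v=(v_{i+1},\dots,v_l)$ *live over $u$* if it has at most $c$ deviations and there is an object $z=(u,v,y)$ such that
$$h(z^a)\ne h(z)\quad\text{for every deviation $a$ of $v$}.$$
Nothing is required of the deviations of $u$ or $y$. Call a live $v$ *complete* if its last entry is its $c$-th deviation, or if it has fewer than $c$ deviations and $l=n$. Three facts hold.

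1. An initial segment of a live sequence is live, with the same object $z$.
2. Suppose $h$ is an $(s,d)$-function. By Lemma 2, a live $v$ is an initial segment of $(\pi_B(q)_{i+1},\dots,\pi_B(q)_n)$, where $B$ is the rule containing $z$. So there are at most $s$ live sequences of each length. Each rule gives at most one complete sequence, so there are at most $s$ complete sequences altogether.
3. A sequence $v$ with at most $c$ deviations is live if and only if the function
$$y\mapsto\prod_{a}\bigl(h(u,v,y)-h(u,v^a,y)\bigr)$$
is not identically zero, where $a$ ranges over the deviations of $v$. Each factor is a linear combination of the listed boxes, restricted to the last $n-l$ attributes. An intersection of boxes is a box or is empty. So the product has a list of at most $N^c$ boxes, and Lemma 1(a) decides liveness in time $N^{O(c)}\mathrm{poly}$.

By extending live sequences one entry at a time, we find all complete sequences over $u$ in time $N^{O(c)}\mathrm{poly}$. If one of the bounds in fact 2 is exceeded, we stop and report that $h$ is not an $(s,d)$-function.

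Now start with the empty prefix and perform $\lfloor k/c\rfloor+1$ rounds. In each round, replace every prefix $u$ of length less than $n$ by all prefixes $uv$ with $v$ complete over $u$. Finally output the prefixes of length $n$.

Let $x$ be a first change with at most $k$ deviations, and let $u$ be a proper prefix of $x$. Since $x$ is $q$-critical, the segment of $x$ following $u$, up to the $c$-th further deviation or the end, is complete over $u$. The choice $z=x$ shows this. Each round either reaches the end of $x$ or uses up $c$ deviations, so $x$ is output. At most $s^{\lfloor k/c\rfloor+1}$ prefixes are held at any time. The total time is
$$s^{O(k/c)}N^{O(c)}\,\mathrm{poly}=s^{O(\sqrt{\log s})}\,\mathrm{poly}.$$

*Second method.* Let $v$ be a prefix whose set $E$ of deviations has at most $k$ elements. Call $v$ *active* if $E=\emptyset$ or if the function
$$y\mapsto\sum_{U\subseteq E}(-1)^{|U|}h(v^U,y) \tag{5}$$
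is not identically zero. Appending an entry to $v$ either evaluates (5) at that entry or takes the difference of two such evaluations. Hence initial segments of active prefixes are active. For a first change $x$ the sum (5) equals $h(x)-h(q)\ne0$. The alternating sum of a single box factors over the attributes, so a list of at most $N$ boxes for (5) can be computed and tested in time poly.

Suppose $h$ is an $(s,d)$-function, and write it as a linear combination of its rules. If (5) is nonzero, some rule contributes to it. For each $a\in E$, the $a$-th interval of that rule contains exactly one of $v_a$ and its neighbour towards $q_a$. So a condition of the rule separates these two values. The condition determines $v_a$, as the one farther from $q_a$. Thus $v$ is determined by its length, a rule, and at most $k$ conditions of that rule. There are at most $s\beta$ active prefixes of each length.

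We generate the active prefixes length by length, report if this bound is exceeded, and output those of length $n$. The time is $\beta\cdot\mathrm{poly}$. $\square$

**Theorem 1** *Let $g$ be an $(s,d)$-function with a sample $S$. Given $S$ and a list for $h$, one can decide whether $h=g$ with at most $ms$ membership queries, in time $\tau\cdot\mathrm{poly}$.*

**Proof:** Compute a short list for $h$. For every $p\in S$ and every listed box $T$, apply Lemma 4 to $q=\pi_T(p)$. From $p$, these objects $q$, and the outputs obtained for them, select those which are $p$-critical for $h$. Call the selected set $Y_p$.

Answer 'no' if the shortening fails, if Lemma 4 reports that $h$ is not an $(s,d)$-function, or if some $Y_p$ has more than $s$ elements. Otherwise query all objects of all sets $Y_p$, and answer 'yes' if and only if $g$ agrees with $h$ on them. The bounds on queries and time are immediate.

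By Lemmas 1, 2 and 4, the answer is 'yes' when $h=g$. Conversely, suppose the answer is 'yes' although $h\ne g$. Let $L$ be a rule of $g$ on which they differ, and let $p\in S\cap L$. Since $p\in Y_p$, we have $h(p)=g(p)$. Hence $h$ is not constant on $L$.

Take $x$ and $q$ from Lemma 3. Either $q=x$, or $x$ is also a first change from $q$, because $[q,x]\subseteq[p,x]$. In both cases $x$ is among the objects considered. It is $p$-critical, so it was queried. But $h(x)\ne h(p)=g(p)=g(x)$, a contradiction. $\square$

### 2.4 Providing further hints

Lemma 3 leaves at most $k$ attributes undetermined. They need not be searched for if a few other examples of the same rule vary them far enough.

**Definition 3** A sample $S$ is **$r$-rich** if the following holds for every rule $B$. Whenever at most $k$ attributes are chosen, together with one end of the interval of $B$ for each of them, there are $r$ examples in $S\cap B$, not necessarily distinct, such that each chosen end is attained by at least one of them.

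The examples may depend on the choice, and the learner is not told which they are. Section 3.2 shows that small random samples are rich.

**Theorem 2** *Let $g$ be an $(s,d)$-function with an $r$-rich sample $S$. Given $S$, $r$ and a list for $h$, one can decide whether $h=g$ by membership queries in time $m^r\cdot\mathrm{poly}$.*

**Proof:** Compute a short list for $h$, and answer 'no' if this fails. Query all objects of $S$. Then consider all $p,p^{(1)},\dots,p^{(r)}\in S$ and all listed boxes $T$. Let $H$ be the smallest box containing
$$\pi_T(p),\ p^{(1)},\dots,p^{(r)}.$$
If $h-h(p)$ does not vanish on $H$, use Lemma 1(a) to find one $z\in H$ with $h(z)\ne h(p)$, and query it. Answer 'yes' if and only if all queries agree with $h$. At most $Nm^{r+1}$ boxes $H$ are examined, which gives the time bound. If $h=g$, the answer is 'yes'.

Suppose $h$ agrees with $g$ on $S$ but differs from it on a rule $L$. Choose $p\in S\cap L$, and take $x$, $T$ and $q$ from Lemma 3. For each of the at most $k$ attributes with $q_i\ne x_i$, choose the end $b_i$ of the $i$-th interval of $L$ for which $x_i$ lies between $q_i$ and $b_i$. Let $p^{(1)},\dots,p^{(r)}\in S\cap L$ attain these ends.

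For this choice $x\in H\subseteq L$. Since $x\in H$, some $z\in H$ with $h(z)\ne h(p)$ is queried. Since $H\subseteq L$, we have $g(z)=g(p)=h(p)$. So the answer is 'no'. $\square$

## 3 A Learning System without Meta Queries

The tests of section 2 may answer 'no' without producing a counterexample. We first describe a learner which needs no counterexamples, and then apply it to decision trees and to random samples.

### 3.1 System Design

Let $f$ be the target, an $(s,d)$-function with a sample $S$. For values $u$ of the first $i$ attributes put $f_u(y)=f(u,y)$. Take the rules whose first $i$ intervals contain $u$, and delete the first $i$ attributes from them. This gives a rule base for $f_u$. Deleting the same attributes from $S$ gives a sample for $f_u$, which is $r$-rich if $S$ is. So Theorems 1 and 2 apply to every $f_u$.

For fixed $i$, all the functions $f_u$ are linear combinations of the same at most $s$ truncated rules. As in the learning of multiplicity automata [3], the system keeps a linearly independent family of them for each $i$. The examples also make binary search reliable, as the next Lemma shows.

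**Lemma 5** *Let $u$ have length $i<n$, and let $a<a'$ be values such that no example has its $(i+1)$-th attribute strictly between them. If $f_{ua}=f_{ua'}$, then $f_{ub}=f_{ua}$ for all $b$ between $a$ and $a'$.*

**Proof:** The rule containing $(u,b,y)$ has an example whose $(i+1)$-th attribute is at most $a$ or at least $a'$. So the rule contains $(u,a,y)$ or $(u,a',y)$, and these two objects have the same class. $\square$

For each level $i<n$ the system stores pairs $(g_1,y_1),\dots,(g_\rho,y_\rho)$, initially none. Each $g_a$ is a function $f_u$ with $|u|=i$, held as a short list. The matrix $(g_a(y_b))_{a,b}$ is kept nonsingular. The procedure LEARN$(u)$ returns a short list for $f_u$.

1. If $|u|=n$, query $u$ and return the answer.
2. Query $(u,y_b)$ for all pairs stored at level $i=|u|$. Compute the unique linear combination $h$ of $g_1,\dots,g_\rho$ which agrees with $f_u$ at $y_1,\dots,y_\rho$. If $\rho=0$, put $h=0$.
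3. Test whether $h=f_u$. If so, return a short list for $h$.
4. Otherwise let $A$ consist of $1$, $j$ and the values of attribute $i+1$ in $S$. Call LEARN$(ua)$ for every $a\in A$, and *treat* each pair of consecutive elements of $A$. To treat $a<a'$, stop if $a'=a+1$ or $f_{ua}=f_{ua'}$. If neither holds, call LEARN$(ub)$ for $b=\lfloor(a+a')/2\rfloor$ and treat the pairs $a,b$ and $b,a'$.
5. By Lemma 5, all the functions $f_{ua}$ are now known. Combine them, interval by interval, into a list for $g=f_u$ and shorten it. Find $y$ with $g(y)\ne h(y)$, store $(g,y)$ at level $i$, and return $g$.

The comparisons in step 4 and the search for $y$ use Lemma 1(a) and need no queries.

**Theorem 3** *There is a deterministic algorithm which, given $s$, $d$ and a sample of $m$ objects for an unknown $(s,d)$-function $f$, identifies $f$ exactly from membership queries. It outputs $f$ as a sum of at most $s^8$ boxes with integer weights.*

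*(a) For every sample it needs $O\bigl(nms^2(m+s\log j)\bigr)$ queries and time*
$$\min\Bigl\{s^{O(\sqrt{\log s})},\ s^{O(\log(2+d/\log s))},\ 2^d\Bigr\}\cdot\mathrm{poly}(n,m,s,\log j).$$

*(b) If the sample is known to be $r$-rich, a second version needs time $m^r\cdot\mathrm{poly}(n,m,s,\log j)$.*

**Proof:** Call LEARN on the empty prefix. In step 3 use Theorem 1 for (a) and Theorem 2 for (b). By induction on $n-|u|$, every call returns $f_u$. The shortening in step 5 cannot fail, since $f_u$ is an $(s,d)$-function. The object $y$ exists because the test answered 'no'.

The recursive calls in step 4 change only deeper levels. Hence in step 5 the function $g-h$ vanishes at all objects stored at level $i$, but not at $y$. The enlarged matrix is therefore nonsingular. The stored functions of a level are linearly independent and lie in a space of dimension at most $s$. It follows that steps 4 and 5 are executed at most $s$ times per level, and at most $ns$ times in all.

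Consider one execution of step 4. If $f_{ub}\ne f_{u(b+1)}$, then $b$ is the upper end of the $(i+1)$-th interval of some rule. There are at most $s$ such values $b$. Every pair $a<a'$ which is split has one of them in $\{a,\dots,a'-1\}$, and these ranges are disjoint at each depth of the bisection. So the step makes at most $m+2+s\lceil\log j\rceil$ calls. The total number of calls is at most
$$1+ns\bigl(m+2+s\lceil\log j\rceil\bigr).$$

Each call makes at most $s$ queries outside step 3, and runs at most one test. Stored and returned lists have integer weights below $s^2$ in absolute value. The linear systems in step 2 have order at most $s$ and entries in $\{0,\dots,s-1\}$. So all lists have polynomial length, and all work outside the tests is polynomial. The bounds follow from Theorems 1 and 2 and from (4). $\square$

**Note:** In (a), the values $s=\max\{m,4\}$ and $d=2n$ are always admissible. The best values need not be known either. A 'yes' in Theorem 1 is correct whichever $s$ and $d$ are used, so every completed run returns $f$. One may thus interleave the runs for all smaller values, abandoning any run in which step 5 fails. This costs a polynomial factor.

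### 3.2 Application

The usual methods for growing a decision tree leave at least one training object in each leaf. The training objects then form a sample. By Theorem 3, anyone who holds them, even without their classes, can recover the function computed by the tree from polynomially many queries for class labels. Attributes given to $b$ bits of precision correspond to $j=2^b$.

The system of [11] asks for positive examples only. Suppose its branches are intervals. Each terminal node carries one conjunction, which becomes one positive leaf when the rule tree is written as a decision tree. The following Corollary shows that the examples requested by that system already determine the target, without the answers to its meta queries.

**Corollary 1** *Let $f$ be computed by a decision tree with two classes, at most $s$ leaves and depth at most $d$. Let $P$ contain an object from every positive leaf. Then $f$ can be identified from $P$ with $\mathrm{poly}(n,j,s,|P|)$ membership queries, in time $\tau\cdot\mathrm{poly}(n,j,s,|P|)$.*

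**Proof:** Remove all tests with an empty branch. Then replace each maximal subtree without positive leaves by one negative leaf. Let $S$ consist of one arbitrary object and all objects which differ from a member of $P$ in at most one attribute.

If the tree is a single leaf, $S$ is a sample. Otherwise the sibling subtree of each negative leaf has a positive leaf, and hence contains a member of $P$. The boxes of two siblings differ in only one attribute. Changing that attribute gives an object of $S$ in the negative leaf. So $S$ is a sample with at most $nj|P|+1$ objects, and Theorem 3(a) applies. $\square$

**Example:** With positive examples only, the dependence on $j$ cannot be logarithmic. Let $n=1$, and let all values be positive except for one unknown value in $\{2,\dots,j-1\}$. The examples $1$ and $j$ meet both positive leaves, but $j-3$ queries are needed in the worst case.

Next suppose that the expert produces examples of a rule by choosing values at random among those which the rule permits. Put $\lambda=\ln\bigl(s(2n+1)^k/\delta\bigr)$, which is $O(\log s\log 2n+\log(1/\delta))$.

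**Corollary 2** *Fix $j$ and $\varepsilon>0$, and let $0<\delta<1$. Suppose $S$ contains $M$ independent uniformly distributed objects from each rule, together with any other objects. The following statements each hold with probability at least $1-\delta$, for rules of any length.*

*(a) If $M\ge js^\varepsilon\lambda$, the target is identified in time $\mathrm{poly}(n,m,s)$.*

*(b) If $M\ge2j\lambda$, the target is identified in time $m^{O(\log\log s)}\,\mathrm{poly}(n,s)$.*

**Proof:** Call a choice of a rule, at most $k$ attributes, and an end for each of them a *pattern*. There are at most $s(2n+1)^k$ patterns. A random object of the rule attains each chosen end independently, with probability at least $1/j$.

(a) Let $t=\max\{1,\lfloor\varepsilon\log_js\rfloor\}$. One random object attains all ends of a pattern of size at most $t$ with probability at least $j^{-t}\ge1/(js^\varepsilon)$. All $M$ objects fail with probability at most $e^{-\lambda}$. So with probability at least $1-\delta$, every such pattern is attained by a single example. Dividing an arbitrary pattern into groups of size at most $t$ shows that $S$ is $\lceil k/t\rceil$-rich. This number is bounded in terms of $j$ and $\varepsilon$.

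(b) The expected fraction of a nonempty pattern attained by one object is at least $1/j$. Hence the fraction is at least $1/(2j)$ with probability at least $1/(2j)$. With probability at least $1-\delta$, every nonempty pattern has an example attaining such a fraction. Apply this repeatedly to the ends not yet attained. After $\lfloor2j\ln k\rfloor+1$ steps none is left, so $S$ is $O(\log\log s)$-rich.

In both cases Theorem 3(b) gives the claim. $\square$

**Example:** It matters that each test involves a single attribute. A well-known family shows this. For even $n$ and $a\in\{0,1\}^n$ with $n/2$ ones, consider the test
$$\sum_i(n+a_i)x_i\ge n(n+1)/2 .$$
It accepts exactly $a$ and the objects with more than $n/2$ ones. The all-zero and all-one objects meet both leaves for every $a$. Yet a query excludes at most one wrong candidate for $a$, so $\binom n{n/2}-1$ queries are needed. This also rules out the polynomial bound stated in [11] for linear decision functions. No result of [11] is used in our proofs.

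## 4 Conclusion

An expert does not have to disclose the structure of a set of disjoint rules, nor to criticize hypotheses. One arbitrary example per rule reduces exact identification to polynomially many membership queries and time $s^{O(\sqrt{\log s})}\cdot\mathrm{poly}$. The time is polynomial for rules of logarithmic length. For attributes with boundedly many values, it is polynomial for all rule bases once a small random sample of each rule is available.

We have not settled whether one arbitrary example per rule permits polynomial time for rules of every length. The only step which is not polynomial is the enumeration in Lemma 4, so a polynomial bound there would answer the question. Our learner returns a weighted sum of boxes rather than a decision tree, and we have not tried to minimize the degrees of the polynomials.
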